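# Balancing Statistical and Computational Precision Without Knowing Either

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized estimators must be tuned, and they can be computed only approximately. Taheri, Lim, and Lederer handle both issues with one algorithm, whose error is at most three times the sum of a statistical and a computational bound. The user must supply both bounds. We give an algorithm that is supplied with a sparsity budget instead. If the budget is large enough and the statistical bound is valid for all targets within it, the algorithm attains that bound up to a factor near two, with an explicit number of gradient evaluations. For sup-norm estimation in linear regression, we also improve their bound by a factor of 18 under weaker assumptions. The resulting constant is optimal.

## I. Introduction

In many regression problems, the parameters outnumber the samples, but few parameters or groups of parameters matter. The lasso and the group lasso exploit this structure. Their oracle inequalities, however, describe exact minimizers at a tuning parameter $r^*$ that depends on the unobserved noise.

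Taheri, Lim, and Lederer [1] address this gap. They consider a target $\beta^*$, theoretical estimators $\bar\beta^r$, and computed surrogates $\tilde\beta^r$ that satisfy

$$d(\bar\beta^r,\beta^*)\le f(r),\qquad d(\tilde\beta^r,\bar\beta^r)\le g(r)\qquad\text{for all }r\ge r^*. \tag{1}$$

Given the distance $d$, the increasing functions $f,g$, and a grid, their algorithm selects a tuning parameter $\hat r$. Their main theorem [1, Theorem 1] states that

$$\hat r\le r^*,\qquad d(\tilde\beta^{\hat r},\beta^*)\le 3f(r^*)+3g(r^*). \tag{2}$$

In regression, $f$ and $g$ contain curvature constants that depend on the unknown support, and [1] replaces these constants by default values. The choice of the grid and the connection to run times are left open there. This paper removes the need to know $f$ and $g$, bounds the run time, and determines the optimal constant in the lasso setting.

### A. Related Work and Contributions

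Inequality (2) extends adaptive validation [2], [4], which descends from Lepski's method [3]. Intersecting confidence balls, as in [5], lowers the factor 3 to 2. Jain, Orlitsky, and Ravindrakumar [6] prove this in metric spaces. They also show that 2 is optimal if only the estimators and their error bounds are available. All these procedures use the error bounds as inputs.

Other methods avoid the noise level by different means. The penalized estimators in [7], [8] are tuned with design constants and a sparsity level. Some design conditions can be checked by convex programming [7], [9], [10]. Iterative hard thresholding takes a sparsity level as input, and it has been analyzed under two-sided restricted eigenvalue conditions [11]. For arbitrary noise, Chen, Li, Tian, and Zhu [12] bound its sup-norm error by a multiple of the effective noise under a sup-norm restricted isometry property.

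We make three contributions.

1. **Unknown error bounds.** Theorem 1 gives $\hat r\le r^*$ and error at most $2f((1+\epsilon)r^*)$ after an explicit number of gradient evaluations. The algorithm uses none of $d$, $f$, $g$, and no computational bound is assumed. In exchange, the statistical bound must hold for all targets within a sufficiently large sparsity budget.

2. **The optimal constant.** For the lasso setting with a known design constant $c$, the bound in [1, Corollary 5] is $9r^*/(nc)$. Even the oracle-tuned Dantzig selector has the bound $r^*/(nc)$ (compare [13]), which becomes $2r^*/(nc)$ after calibration by [6]. Theorem 4 attains $r^*/(2nc)$ by linear programming, without knowledge of $r^*$.

3. **The optimal constant when $c$ is unknown.** Suppose that any estimators, however expensive, satisfy a sup-norm bound $f$ for all $m$-sparse targets and all noise vectors. Corollary 6 attains $(1+\epsilon)f(r^*)$ for sufficiently sparse targets, in polynomial time and without knowing $f$. It rests on a new transfer inequality (Lemma 5).

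Several ingredients are borrowed. Sparse Frank–Wolfe iterates and their basic analysis are standard [14], [15]. Restarts with thresholding appear in [16], and restarts with unknown constants in [17]. Theorem 4 is inspired by McShane's extension formula [21]. Lemma 5 is a sup-norm counterpart of Oliveira's transfer principle [18], and its proof combines Maurey's sampling argument [19] with matching pursuit [20].

### B. Notation

Let $G^1,\dots,G^K$ partition $\{1,\dots,p\}$ into groups of sizes $p_j$, and let $p_{\max}:=\max_jp_j$. The regularizer and its dual norm are

$$\|\beta\|^\dagger:=\sum_j\sqrt{p_j}\,\|\beta_{G^j}\|_2,\qquad \|\beta\|:=\max_j\|\beta_{G^j}\|_2/\sqrt{p_j}.$$

For groups of size one, these are the $\ell_1$- and $\ell_\infty$-norms. A vector is *$m$-sparse* if at most $m$ of its groups are non-zero. For a set $T$ of groups, $\beta_T$ equals $\beta$ on $T$ and vanishes elsewhere. The map $P_k$ keeps the $\min\{k,K\}$ groups with the largest values of $\|\beta_{G^j}\|^\dagger$ and sets the others to zero.

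For $v\ne0$, let $j$ be the first group that attains $\|v\|$, and put $a(v):=v_{G^j}/\|v_{G^j}\|^\dagger$. Put $a(0):=0$. Then $a(v)$ is 1-sparse, and

$$\|a(v)\|^\dagger\le1,\qquad\langle v,a(v)\rangle=\|v\|,\qquad a(-v)=-a(v).$$

## II. Methodology

This section presents the framework, the algorithm, and the general guarantee.

### A. Motivation

A minimizer of $L(\beta)+r\|\beta\|^\dagger$ satisfies $\|\nabla L(\beta)\|\le r$. When $r$ exceeds the noise level, the target satisfies this inequality too, so it has a sparse solution. We therefore decrease $r$ for as long as a fixed number of greedy steps finds a sparse solution.

The limit on the steps serves two purposes. It bounds the work, and it keeps the iterates sparse, which prevents overfitting. No distance is ever compared with an error bound. The task is to show that this process cannot stall above the noise level.

### B. Statistical Framework

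Let $L:\mathbb R^p\to\mathbb R$ be convex and differentiable, and suppose that

$$L(\beta+\nu)\le L(\beta)+\langle\nabla L(\beta),\nu\rangle+\tfrac\kappa2(\|\nu\|^\dagger)^2\qquad\text{for all }\beta,\nu. \tag{3}$$

In our examples, $\kappa>0$ is determined by the normalization of the design. The target $\beta^*$ is $s$-sparse for an unknown $s\ge1$, and the oracle tuning parameter is $r^*:=2\|\nabla L(\beta^*)\|$. We fix an even integer $m$, called the *budget*, and a number $\epsilon\in(0,1]$.

**Assumption 1 (Statistical bound).** The function $d\ge0$ is symmetric and satisfies the triangle inequality, and $f:[0,\infty)\to[0,\infty)$ is non-decreasing. There are estimators $\bar\beta^r$ such that

$$d(\bar\beta^r,\beta)\le f(r)\qquad\text{for all $m$-sparse }\beta\text{ and all }r\ge2\|\nabla L(\beta)\|. \tag{4}$$

This is the first half of (1), imposed on every $m$-sparse target. The estimators $\bar\beta^r$ are never computed.

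**Assumption 2 (Sufficient budget).** There is a constant $\Psi$ with $\|(\beta-\beta')_T\|^\dagger\le\Psi\, d(\beta,\beta')$ for all $\beta,\beta'$ and $|T|\le s$. Moreover,

$$m\ge4s\qquad\text{and}\qquad m\ge\frac{10240\,\kappa\Psi}{\epsilon^2}\,\sup_{r>r^*}\frac{f(r)}r. \tag{5}$$

For example, consider the sup-norm, least squares with $\kappa=n$, and $f(r)=r/(nc)$. Then (5) asks for a budget of order $s/(c\epsilon^2)$.

### C. Proposed Method and Theoretical Results

**Algorithm 1 (general approach).** The inputs are $m$, $\epsilon$, and a maximal number of rounds $N$.

Initialize $\tilde\beta\leftarrow0$, $\hat r\leftarrow\|\nabla L(0)\|$, and $k\leftarrow0$, and put $q:=1-\epsilon/20$. Repeat the following round at most $N$ times, as long as $k\le m/2$.

1. Set $\rho\leftarrow\epsilon m\hat r/(64\kappa)$ and $\gamma_0\leftarrow P_k\tilde\beta$.
2. Generate $\gamma_0,\dots,\gamma_{m/2-1}$ by
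$$\gamma_{t+1}:=\frac t{t+2}\,\gamma_t+\frac2{t+2}\Bigl(\gamma_0-\rho\,a\bigl(\nabla L(\gamma_t)\bigr)\Bigr). \tag{6}$$
3. If one of these vectors satisfies $\|\nabla L(\gamma_t)\|\le q\hat r$, the round *succeeds*: set $\tilde\beta\leftarrow\gamma_t$ for the first such $t$, and set $\hat r\leftarrow q\hat r$. Otherwise the round *fails*: set $k\leftarrow\max\{1,2k\}$.

The outputs are $\hat r$ and $\tilde\beta$.

**Theorem 1 (Guarantee for $\hat r$ and $\tilde\beta$).** *Algorithm 1 evaluates at most $1+Nm/2$ gradients, and $\tilde\beta$ is $m$-sparse. Define*

$$r_N:=\max\bigl\{(1+\epsilon)r^*,\ 2\|\nabla L(0)\|\,q^{N-\log_2m}\bigr\}.$$

*Under Assumptions 1 and 2,*

$$\hat r\le r_N/2\qquad\text{and}\qquad d(\tilde\beta,\beta^*)\le2f(r_N). \tag{7}$$

*The second inequality also holds for every other pair $(d,f)$ that satisfies Assumption 1. In particular, suppose that*

$$r^*>0,\qquad N\ge\log_2m+\frac{20}\epsilon\log\max\Bigl\{1,\frac{2\|\nabla L(0)\|}{r^*}\Bigr\}. \tag{8}$$

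*Then $\hat r\le r^*$ and $d(\tilde\beta,\beta^*)\le2f((1+\epsilon)r^*)$.*

All proofs are in Appendix A.

The two terms in $r_N$ are the statistical and the computational precision. The second decays geometrically, and the guarantee never deteriorates as $N$ grows. Hence $N$ needs no calibration, and the algorithm generates its own grid.

The theorem is deterministic. If the assumptions hold almost surely, it also gives $\mathbb E\,d(\tilde\beta,\beta^*)\le2\,\mathbb Ef(r_N)$. Appendix B shows that some input like the budget is unavoidable.

## III. Examples

We now treat the two models considered in [1].

### A. Linear Regression

Let $y=X\beta^*+u$ with $X\in\mathbb R^{n\times p}$ and arbitrary noise $u$. Let $L(\beta):=\|y-X\beta\|_2^2/2$ and $\Sigma:=X^\top X/n$. Then $r^*=2\|X^\top u\|$, as in [1]. With $\kappa:=\max_j\|X_{G^j}\|_{\rm op}^2/p_j$, the triangle inequality gives $\|X\nu\|_2\le\sqrt\kappa\,\|\nu\|^\dagger$, so (3) holds.

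#### 1) Method

The relevant design constants are

$$c_k:=\min\bigl\{\|\Sigma\nu\|/\|\nu\|\ :\ \nu\ne0\text{ is $k$-sparse}\bigr\}.$$

They determine the best statistical bound up to a factor of two.

**Lemma 2 ($f$ in linear regression).** *Let $m\ge1$ be any integer.*

*(i) If $c_{2m}>0$, Assumption 1 holds with $d(\beta,\beta')=\|\beta-\beta'\|$ and $f(r)=r/(nc_{2m})$.*

*(ii) Suppose that some estimators satisfy (4) for this $d$, a fixed function $f$, and every $y\in\mathbb R^n$. Then $c_{2m}>0$ and $f(r)\ge r/(2nc_{2m})$ for all $r\ge0$.*

Theorem 1 now yields the following result.

**Corollary 3 (Estimation in linear regression).** *Suppose that $c_{2m}>0$, that (8) holds, and that Assumptions 1 and 2 hold for some pair $(d,f)$. Then*

$$\hat r\le r^*,\qquad\|\tilde\beta-\beta^*\|\le\frac{(2+\epsilon)\,r^*}{2nc_{2m}}.$$

*The two assumptions hold whenever $m\ge10240\,\kappa p_{\max}s/(\epsilon^2nc_{2m})$.*

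The last condition involves only $c_{2m}$, whose positivity is necessary by Lemma 2(ii). The strengthened restricted strong convexity in [1, Lemma 4] is not needed.

The assumptions can also be verified in another distance. For groups of size one and $\kappa=n$, suppose that $\nu^\top\Sigma\nu\ge\phi\|\nu\|_2^2$ for all $2m$-sparse $\nu$. Hölder's inequality gives $\phi\|\nu\|_2\le\sqrt{2m}\,\|\Sigma\nu\|_\infty$ for these $\nu$. As in Lemma 2(i), the Euclidean distance then admits $f(r)=\sqrt{2m}\,r/(n\phi)$, with $\Psi=\sqrt s$. A budget of order $s/(\phi^2\epsilon^4)$ suffices.

#### 2) Algorithm with the optimal constant

In the rest of this subsection, except in Lemma 5, the groups have size one and the columns of $X$ have Euclidean norm at most $\sqrt n$. Let $\mathcal S$ be the support of $\beta^*$. We first assume that a constant $c>0$ is known such that

$$c\|\nu\|_\infty\le\|\Sigma\nu\|_\infty\qquad\text{whenever }\|\nu_{\mathcal S^c}\|_1\le\|\nu_{\mathcal S}\|_1. \tag{9}$$

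This is weaker than the condition in [1, Lemma 3], which has $3\|\nu_{\mathcal S}\|_1$ on the right.

**Algorithm 2 (coordinatewise estimation).** The inputs are $c>0$ and a tolerance $\eta\ge0$. Put $\lambda(\gamma):=\|X^\top(y-X\gamma)\|_\infty/n$. For each coordinate $j$, minimize $t$ over $(z,t,\gamma^+,\gamma^-)$ subject to

$$\|\gamma^\pm\|_1\le t,\qquad\gamma_j^-+\frac{\lambda(\gamma^-)}c\ \le\ z\ \le\ \gamma_j^+-\frac{\lambda(\gamma^+)}c. \tag{10}$$

Output $\check\beta_j:=z$ from any feasible point whose value is within $\eta$ of the minimum.

Problem (10) is a linear program. It is feasible, since $\gamma^+=\gamma^-$ can be a least-squares solution. One can read $\gamma^+$ as evidence that the coefficient is at least $z$, and $\gamma^-$ as evidence that it is at most $z$. The program makes both pieces of evidence as simple as possible.

**Theorem 4 (Optimal constant).** *Under (9), for every noise vector,*

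$$\|\check\beta-\beta^*\|_\infty\le\frac{r^*}{2nc}+\Bigl(1+\frac1c\Bigr)\eta.$$

*For every $c\in(0,1]$, there is a design that satisfies (9) for all supports and on which no estimator has a smaller worst-case constant than $1/2$. This remains true if the estimator is given $r^*$.*

The first term is one eighteenth of the bound in [1, Corollary 5]. It is also one third of the bound $f(r^*)$ for the oracle-tuned lasso in [1, Lemma 3]. The theorem involves no budget, and the tolerance enters without any further curvature condition.

To dispense with $c$, we extend the inequality that defines $c_{2m}$ from sparse vectors to all vectors.

**Lemma 5 (Transfer inequality).** *For every design, every group structure, every integer $m\ge1$, and every $\nu\in\mathbb R^p$,*

$$c_{2m}\|\nu\|\le\|\Sigma\nu\|+\frac{8\kappa}{nm}\,\|\nu\|^\dagger. \tag{11}$$

Sampling alone would give a remainder of order $m^{-1/2}$. That is also the order obtained from restricted isometry in [7, Proposition 5]. The order $m^{-1}$ is optimal (Appendix B).

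In the spirit of [7], [9], we now compute a design constant by $p$ linear programs:

$$\hat c:=\min_j\ \min_{\nu:\,\nu_j=1}\Bigl\{\|\Sigma\nu\|_\infty+\frac8m\|\nu\|_1\Bigr\}.$$

**Corollary 6 (Unknown design constant).** *Suppose that $c_{2m}>0$ and $m\ge32s/(\epsilon c_{2m})$. Then Algorithm 2 with $c=\hat c/(1+\epsilon)$ and $\eta=0$ satisfies*

$$\|\check\beta-\beta^*\|_\infty\le\frac{(1+\epsilon)\,r^*}{2nc_{2m}}\le(1+\epsilon)f(r^*)$$

*for every function $f$ as in Lemma 2(ii).*

This does not contradict the lower bound of 2 in [6], because Algorithm 2 has access to the data and not merely to a family of estimators.

### B. Logistic Regression

Let the groups have size one, let $|X_{ij}|\le1$, and denote the rows of $X$ by $x_i^\top$. With $\psi(t):=\log(1+e^t)$, put

$$L(\beta):=\frac1n\sum_{i=1}^n\bigl(\psi(x_i^\top\beta)-y_ix_i^\top\beta\bigr).$$

Then (3) holds with $\kappa=1/4$. Let $H:=\nabla^2L(\beta^*)$.

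**Corollary 7 (Estimation in logistic regression).** *Suppose that $\|H\nu\|_\infty\ge c\|\nu\|_\infty$ for some $c>0$ and all $2m$-sparse $\nu$, and that*

$$m\ge960\,s\,(1+212\|\beta^*\|_1)/c,\qquad6mr^*\le c.$$

*If $\epsilon=1$ and (8) holds, Algorithm 1 satisfies $\hat r\le r^*$ and $\|\tilde\beta-\beta^*\|_\infty\le3r^*/c$.*

The irrepresentability condition of [1, Lemma 7] and [4] is not required. Instead, there is a condition on the budget and a sample-size condition, $6mr^*\le c$. Sup-norm bounds without irrepresentability are known for suitably tuned estimators [23]. Here, neither $r^*$ nor $c$ has to be known.

## IV. Discussion

A limit on the number of greedy steps can replace both error bounds in the calibration scheme of [1]. In the lasso setting, the optimal worst-case constant is attainable without knowing the noise level.

Theorem 4 strengthens the bound of [1] under weaker hypotheses. Theorem 1 exchanges hypotheses: it needs less knowledge, but it requires a smooth convex loss and a statistical bound at sparsity $m>s$. Likewise, the comparison in Corollary 6 is with bounds at sparsity $m$. The numerical constants in the budgets are large and have not been optimized, and we make no empirical claims.

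## Appendix A: Proofs

We begin with two auxiliary results.

**Lemma 8 (Successful rounds).** *A round of Algorithm 1 succeeds if $\hat r>(1+\epsilon)r^*/2$ and $R:=\|\gamma_0-\beta^*\|^\dagger\le\epsilon\rho/10$.*

**Proof.** Write $\lambda^*:=r^*/2$ and $\lambda_t:=\|\nabla L(\gamma_t)\|$, and define

$$D(\gamma):=L(\gamma)-L(\beta^*)-\langle\nabla L(\beta^*),\gamma-\beta^*\rangle.$$

The function $D$ is convex and non-negative, vanishes at $\beta^*$, and satisfies (3).

*Step 1: one iteration.* Put $a_t:=a(\nabla L(\gamma_t))$, $z_t:=\gamma_0-\rho a_t$, and $\alpha_t:=2/(t+2)$. Decompose

$$z_t-\gamma_t=(\beta^*-\gamma_t)+(\gamma_0-\beta^*)-\rho a_t.$$

Since $\nabla D(\gamma_t)=\nabla L(\gamma_t)-\nabla L(\beta^*)$, convexity and Hölder's inequality give

$$\langle\nabla D(\gamma_t),z_t-\gamma_t\rangle\le-D(\gamma_t)+e_t,\qquad e_t:=(\lambda_t+\lambda^*)R-\rho(\lambda_t-\lambda^*).$$

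Both $z_t$ and $\gamma_t$ lie within $\|\cdot\|^\dagger$-distance $\rho$ of $\gamma_0$. Hence (3) yields

$$D(\gamma_{t+1})\le(1-\alpha_t)D(\gamma_t)+\alpha_te_t+2\kappa\rho^2\alpha_t^2.$$

*Step 2: summation.* Let $J:=m/2$, and define $\gamma_J$ by (6). Multiply the last inequality by $(t+1)(t+2)/2$ and sum over $0\le t<J$. The terms in $D$ telescope, and $D(\gamma_J)\ge0$, so

$$0\le\frac{J(J+1)}2\max_{t<J}e_t+4\kappa\rho^2J.$$

As $R<\rho$, this implies

$$(\rho-R)\min_{t<J}\lambda_t\le(\rho+R)\lambda^*+16\kappa\rho^2/m.$$

*Step 3: constants.* We have $16\kappa\rho/m=\epsilon\hat r/4$ and $\lambda^*\le\hat r/(1+\epsilon)\le(1-\epsilon/2)\hat r$. Dividing by $\rho$ gives

$$\Bigl(1-\frac\epsilon{10}\Bigr)\min_{t<J}\lambda_t\le\Bigl[\Bigl(1+\frac\epsilon{10}\Bigr)\Bigl(1-\frac\epsilon2\Bigr)+\frac\epsilon4\Bigr]\hat r\le\Bigl(1-\frac{3\epsilon}{20}\Bigr)\hat r\le\Bigl(1-\frac\epsilon{10}\Bigr)q\hat r.\qquad\blacksquare$$

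**Lemma 9 (Pruning).** *If $s\le k\le2s$ and $\Psi$ is as in Assumption 2, then $\|P_k\gamma-\beta^*\|^\dagger\le4\Psi\,d(\gamma,\beta^*)$ for all $\gamma$.*

**Proof.** Let $\nu:=\gamma-\beta^*$, let $T$ be the set of retained groups, and let $\mathcal S$ be the set of active groups of $\beta^*$. Since $|T|\ge|\mathcal S|$, there is a set $U\subset T\setminus\mathcal S$ with $|U|=|\mathcal S\setminus T|$. By the choice of $T$, we have $\|\gamma_{\mathcal S\setminus T}\|^\dagger\le\|\gamma_U\|^\dagger=\|\nu_U\|^\dagger$. Therefore,

$$\|P_k\gamma-\beta^*\|^\dagger=\|\nu_T\|^\dagger+\|\beta^*_{\mathcal S\setminus T}\|^\dagger\le\|\nu_T\|^\dagger+\|\nu_{\mathcal S\setminus T}\|^\dagger+\|\nu_U\|^\dagger.$$

Splitting $T$ into two sets of size at most $s$ leaves four terms, each at most $\Psi\,d(\gamma,\beta^*)$. ∎

**Proof of Theorem 1.** Each round uses $m/2$ gradients. It starts from at most $m/2$ non-zero groups and adds at most one per step. Thus, throughout the algorithm, $\tilde\beta$ is $m$-sparse and $\|\nabla L(\tilde\beta)\|\le\hat r$. Applying (4) to both $\tilde\beta$ and $\beta^*$ gives, at all times,

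$$d(\tilde\beta,\beta^*)\le2f(r)\qquad\text{for all }r\ge\max\{2\hat r,r^*\}. \tag{12}$$

*Claim 1: $\hat r\le r_N/2$.* We may assume that the final value of $\hat r$ exceeds $(1+\epsilon)r^*/2$. Then all earlier values do too. Let $k^*$ be the power of two with $s\le k^*<2s$, so that $k^*\le m/2$. In any round with $k=k^*$, Lemma 9, (12), and (5) give

$$R\le8\Psi f(2\hat r)\le\frac{\epsilon^2m\hat r}{640\,\kappa}=\frac{\epsilon\rho}{10}.$$

By Lemma 8, this round succeeds. Hence $k$ never exceeds $k^*$, and all $N$ rounds are run. At most $1+\log_2k^*\le\log_2m$ of them fail. It follows that $\hat r\le\|\nabla L(0)\|q^{N-\log_2m}$, which proves the claim.

*Claim 2: $d(\tilde\beta,\beta^*)\le2f(r_N)$.* By Claim 1, we can take $r=r_N$ in (12). Inequality (12) uses only Assumption 1, so it holds for every pair $(d,f)$ that satisfies this assumption.

Finally, $q\le e^{-\epsilon/20}$. Under (8), the second term in $r_N$ is therefore at most $r^*$, and $r_N=(1+\epsilon)r^*\le2r^*$. ∎

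**Proof of Lemma 2.** (i) For $m$-sparse $\beta$ and $\beta'$,

$$nc_{2m}\|\beta-\beta'\|\le\|\nabla L(\beta)-\nabla L(\beta')\|. \tag{13}$$

Choose $\bar\beta^r$ as an $m$-sparse vector with $2\|\nabla L(\bar\beta^r)\|\le r$. Then (13) gives (4). If no such vector exists, (4) is vacuous for this $r$.

(ii) Write a $2m$-sparse vector as $\nu=\beta-\beta'$ with $m$-sparse $\beta,\beta'$, and take $y:=X(\beta+\beta')/2$. Then $2\|\nabla L(\beta)\|=2\|\nabla L(\beta')\|=n\|\Sigma\nu\|$. By (4) and the triangle inequality, $\|\nu\|\le2f(r)$ whenever $n\|\Sigma\nu\|\le r$. Apply this to the multiples of a vector that attains $c_{2m}$. Finiteness of $f(r)$ excludes $c_{2m}=0$, and the multiple with $n\|\Sigma\nu\|=r$ gives the bound. ∎

**Proof of Corollary 3.** Theorem 1 gives $\hat r\le(1+\epsilon)r^*/2$. By (13), the error is at most $(\hat r+r^*/2)/(nc_{2m})$, which proves the bound.

For the last statement, use Lemma 2(i) and $\Psi=sp_{\max}$. The requirement $m\ge4s$ follows from $nc_{2m}\le\kappa p_{\max}$. This inequality holds because $\|X^\top X\nu\|\le\kappa\|\nu\|^\dagger\le\kappa p_{\max}\|\nu\|$ for 1-sparse $\nu$. ∎

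**Proof of Theorem 4.** Fix $j$, and put

$$h(\gamma):=\gamma_j-\lambda(\gamma)/c,\qquad b:=\beta_j^*+\lambda(\beta^*)/c=\beta^*_j+r^*/(2nc).$$

The entries of $\Sigma$ are at most one in absolute value. Hence $h$ is Lipschitz in the $\ell_1$-norm with constant $M:=1+1/c$.

*Step 1: $h(\gamma)\le b$ whenever $\|\gamma\|_1\le\|\beta^*\|_1$.* With $\nu:=\gamma-\beta^*$, we have

$$\|\beta^*\|_1\ge\|\gamma\|_1\ge\|\beta^*\|_1-\|\nu_{\mathcal S}\|_1+\|\nu_{\mathcal S^c}\|_1.$$

So (9) applies and gives $c\nu_j\le\|\Sigma\nu\|_\infty\le\lambda(\gamma)+\lambda(\beta^*)$, which is the claim.

*Step 2: the error bound.* Let $(z,t,\gamma^+,\gamma^-)$ be the point used by the algorithm. Suppose that $z=b+Me$ with $e>0$. Then $h(\gamma^+)\ge b+Me$. By Step 1, $\gamma^+$ has $\ell_1$-distance at least $e$ from the $\ell_1$-ball of radius $\|\beta^*\|_1$. Thus

$$t\ge\|\gamma^+\|_1\ge\|\beta^*\|_1+e.$$

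The vector $\gamma':=(1-e/\|\gamma^+\|_1)\gamma^+$ satisfies $\|\gamma'\|_1\le t-e$ and $h(\gamma')\ge b$. Therefore $(b,t-e,\gamma',\beta^*)$ is feasible in (10). This forces $e\le\eta$, so $z\le b+M\eta$.

The corresponding lower bound on $z$ follows by replacing $(y,\beta^*,z,\gamma^+,\gamma^-)$ with $(-y,-\beta^*,-z,-\gamma^-,-\gamma^+)$.

*Step 3: optimality.* Take $p=2$, $\Sigma_{11}=\Sigma_{22}=1$, and $\Sigma_{12}=1-c$. Then $\|\Sigma\nu\|_\infty\ge c\|\nu\|_\infty$ for all $\nu$. For $\tau>0$, the outcome $y=X(\tau,\tau)^\top$ arises from both targets $(2\tau,0)^\top$ and $(0,2\tau)^\top$, in each case with $r^*=2nc\tau$. Every estimate has error at least $\tau=r^*/(2nc)$ for one of them. ∎

**Proof of Lemma 5.** By homogeneity, assume $\|\nu\|^\dagger=1$. We construct a random $2m$-sparse vector $V$ with

$$\mathbb EV=\nu,\qquad\mathbb E\|X^\top X(V-\nu)\|\le8\kappa/m. \tag{14}$$

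This suffices, because Jensen's inequality then gives

$$c_{2m}\|\nu\|\le c_{2m}\mathbb E\|V\|\le\mathbb E\|\Sigma V\|\le\|\Sigma\nu\|+8\kappa/(nm).$$

*Step 1: an odd sparsification map.* Given $\xi\in\mathbb R^p$, define

$$v_0:=0,\qquad w_t:=X^\top X(\xi-v_t),\qquad v_{t+1}:=v_t+\kappa^{-1}\|w_t\|\,a(w_t).$$

Since $\|Xa(w_t)\|_2^2\le\kappa$, expanding the square gives

$$\|X(\xi-v_{t+1})\|_2^2\le\|X(\xi-v_t)\|_2^2-\|w_t\|^2/\kappa.$$

For an integer $M\ge0$, let $Q_M(\xi):=v_t$, where $t$ is the first minimizer of $\|w_t\|$ over $0\le t\le M$. Then $Q_M(\xi)$ is $M$-sparse, $Q_M(-\xi)=-Q_M(\xi)$, and summing the last display gives

$$\|X^\top X(\xi-Q_M(\xi))\|\le\sqrt{\kappa/(M+1)}\ \|X\xi\|_2. \tag{15}$$

*Step 2: symmetric increments.* Let $Z_1,Z_2,\dots$ be independent, each equal to $\nu_{G^j}/\|\nu_{G^j}\|^\dagger$ with probability $\|\nu_{G^j}\|^\dagger$. Then $\mathbb EZ_i=\nu$ and $\|XZ_i\|_2^2\le\kappa$. For $l\ge0$, let $A_l$ be the average of the first $2^lm$ of these vectors, and put $\xi_l:=A_{l+1}-A_l$.

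The vector $\xi_l$ is half the difference of two independent copies of $A_l$. Hence it has the same law as $-\xi_l$, and

$$\mathbb E\|X\xi_l\|_2^2\le\kappa/(2^{l+1}m). \tag{16}$$

*Step 3: the construction.* Put $\theta:=2^{-1/3}$ and $M_l:=\lfloor m(1-\theta)\theta^l\rfloor$, and define

$$V:=A_0+\sum_{l\ge0}Q_{M_l}(\xi_l).$$

The sum is finite, because $M_l=0$ for large $l$ and $Q_0=0$. Since $\sum_lM_l\le m$, the vector $V$ is $2m$-sparse. Each $Q_{M_l}(\xi_l)$ is an odd function of a symmetric vector that takes finitely many values. It therefore has mean zero, and $\mathbb EV=\nu$.

For all large $J$,

$$\nu-V=(\nu-A_J)+\sum_{l<J}\bigl(\xi_l-Q_{M_l}(\xi_l)\bigr),$$

and $\mathbb E\|\nu-A_J\|_2\to0$ as $J\to\infty$. Using (15), (16), and $(2\theta)^{-1/2}=\theta$, we obtain

$$\mathbb E\|X^\top X(\nu-V)\|\le\sum_{l\ge0}\sqrt{\frac\kappa{m(1-\theta)\theta^l}}\sqrt{\frac\kappa{2^{l+1}m}}=\frac\kappa{\sqrt2\,(1-\theta)^{3/2}\,m}.$$

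Since $1-\theta>1/5$ and $5^{3/2}/\sqrt2<8$, this proves (14). ∎

**Proof of Corollary 6.** Lemma 5 and $\kappa\le n$ give $\hat c\ge c_{2m}$. By homogeneity,

$$\hat c\|\nu\|_\infty\le\|\Sigma\nu\|_\infty+8\|\nu\|_1/m\qquad\text{for all }\nu.$$

On the cone in (9), we have $\|\nu\|_1\le2s\|\nu\|_\infty$. Since $16s/m\le\epsilon\hat c/2$, it follows on this cone that

$$\|\Sigma\nu\|_\infty\ge(1-\epsilon/2)\,\hat c\,\|\nu\|_\infty\ge\frac{\hat c}{1+\epsilon}\|\nu\|_\infty.$$

Theorem 4 gives the first inequality, and Lemma 2(ii) gives the second. ∎

**Proof of Corollary 7.** At any time during the algorithm, write $\nu:=\tilde\beta-\beta^*$ and $\Delta:=\|\nabla L(\tilde\beta)-\nabla L(\beta^*)\|_\infty$. The vector $\nu$ is $2m$-sparse, and $\Delta\le\hat r+r^*/2$.

*Step 1: linearization.* As in [22], we use $|\psi'''|\le\psi''$. Taylor's formula gives

$$|\psi'(b+t)-\psi'(b)-\psi''(b)t|\le t^2\int_0^1\psi''(b+wt)\,dw=t\bigl(\psi'(b+t)-\psi'(b)\bigr).$$

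Take $b=x_i^\top\beta^*$ and $t=x_i^\top\nu$, average over $i$, and use $|X_{ij}|\le1$. This yields

$$\|\nabla L(\tilde\beta)-\nabla L(\beta^*)-H\nu\|_\infty\le\langle\nabla L(\tilde\beta)-\nabla L(\beta^*),\nu\rangle\le\Delta\|\nu\|_1.$$

Consequently,

$$c\|\nu\|_\infty\le\Delta(1+\|\nu\|_1). \tag{17}$$

*Step 2: $\hat r\le r^*$.* Suppose that $\hat r>r^*$ throughout. Here $q=19/20$ and $\rho=m\hat r/16$. The entries of $H$ are at most $1/4$ in absolute value, so $c\le1/4$ and $m\ge4s$.

Consider a round with $k=k^*$, defined as in the proof of Theorem 1. Earlier, a round with $k=0$ failed. By Lemma 8, its radius satisfied $\rho_0<10\|\beta^*\|_1$. At that time, $\tilde\beta$ was zero or came from a round with center zero and radius $\rho_0/q$.

Pruning does not increase the $\ell_1$-norm, and the later successful rounds have radii $\rho_0,q\rho_0,q^2\rho_0,\dots$ Hence

$$\|\tilde\beta\|_1\le\rho_0\Bigl(\frac1q+\frac1{1-q}\Bigr)\le211\|\beta^*\|_1.$$

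Lemma 9 for the sup-norm, (17), and $\Delta\le3\hat r/2$ now give

$$R\le4s\|\nu\|_\infty\le\frac{6s(1+212\|\beta^*\|_1)\,\hat r}c\le\frac{m\hat r}{160}=\frac\rho{10}.$$

So every round with $k=k^*$ succeeds. Counting rounds as in Theorem 1 and using (8) gives $\hat r\le r^*/2$, a contradiction.

*Step 3: the error.* At the end, $\Delta\le3r^*/2$, so $2m\Delta\le c/2$. Inserting $\|\nu\|_1\le2m\|\nu\|_\infty$ into (17) gives $\|\nu\|_\infty\le2\Delta/c\le3r^*/c$. ∎

## Appendix B: Additional Materials

### A. On the Need for a Budget

Let $p\ge256$ and $0<\delta<1/4$. Let $\Sigma$ have unit diagonal and off-diagonal entries $-(1-\delta)/(p-1)$. By diagonal dominance, $\Sigma$ is positive definite, $c_{128}\ge1/2$, and $c_k\ge\delta$ for all $k$.

Let $\mathbf 1$ be the all-ones vector. The outcome $y=X\mathbf 1$ arises from the target $\mathbf 1$ with $r^*=0$, and from the target $0$ with $r^*=2n\delta$. With a large budget, Corollary 6 recovers the first target exactly. With $m=64$ and $\epsilon=1$, it estimates the second to within $4\delta<1$. No single estimate does both, so no method that sees only the data can satisfy these guarantees for all budgets.

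### B. On the Transfer Inequality

Let $X=[\sqrt n\,I,\ W]$, where $W$ is an $n\times n$ Hadamard matrix and $n\ge16$ is a power of four. For $m=\sqrt n/4$, diagonal dominance gives $c_{2m}\ge1/2$. Expanding one column of $W$ in the first $n$ columns yields a kernel vector with $\|\nu\|_\infty=1$ and $\|\nu\|_1=1+4m$. The coefficient of $\|\nu\|_1$ in (11) must therefore be at least $1/(2+8m)$, so the order $m^{-1}$ cannot be improved.

The inequality also limits the scope of Corollary 6, in the way known for verifiable conditions [7]. If $p\ge2n$, the orthogonal projector onto the kernel of any $2n$ columns has a diagonal entry of at least $1/2$. The corresponding column $\nu$ of the projector satisfies $\|\nu\|_1\le2\sqrt n\,\|\nu\|_\infty$. For normalized columns, (11) then gives $mc_{2m}\le16\sqrt n$.

Thus, when $p\ge2n$, Corollary 6 and the last condition in Corollary 3 concern sparsity of order at most $\sqrt n$. Theorem 4 and the Euclidean choice of $d$ in Theorem 1 are not subject to this restriction.
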